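# Overfitted Markov chains beat the block bootstrap for stationary categorical time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the accuracy of the bootstrap which simulates from a Markov chain fitted by relative frequencies. The data take $d$ values. Their conditional probabilities are bounded away from zero and forget the past at rate $d^{-\beta j}$, for an arbitrary $\beta>0$. No sparsity is assumed, and our bounds cover orders far beyond those at which transition probabilities can be estimated.

With a data-driven order, variance and distribution are estimated at rate $n^{-\gamma}$ up to logarithms, where $\gamma=\min\{1/2,(1+2\beta)/(3+2\beta)\}$. This is always faster than the rate $n^{-1/3}$ of the block bootstrap. For binary series we show that $\gamma$ is the exact worst-case exponent of the Markov sieve for variance estimation. When $\beta<1/2$, attaining it requires a model with many more parameters than observations. With the context algorithm for variable length Markov chains, the worst-case exponent can be arbitrarily close to zero.

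**Key Words.** Block bootstrap, chain of infinite order, context algorithm, Markov loops, overfitting, sieve bootstrap, variance estimation.

## 1 Introduction

A categorical time series is most simply resampled by fitting a Markov model and simulating from it. The resample is stationary, and any statistic can be applied to it unchanged. But the model is almost never correct. One therefore wants to know when this method should be preferred to the block bootstrap of Künsch (1989), which estimates variances at rate $n^{-1/3}$.

Bühlmann (2002) raised this question for variable length Markov chains [VLMC] fitted by the context algorithm. He obtained the rate $\log(n)^6n^{-1/2}$ under exponentially decaying dependence. His assumption (B1′) allows only $O(\log n)$ terminal nodes in the approximating tree. It thus excludes infinite full context trees, which hidden Markov models typically have. We treat exponentially decaying memory without such a restriction and find the following.

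(i) The error of the order-$k$ Markov bootstrap is governed by the number of repeated $k$-words in the sample. The method remains valid almost until no word is repeated.

(ii) A data-driven order beats the block bootstrap by a power of $n$, however slow the exponential decay.

(iii) This rate cannot be improved by any admissible order, and for slowly decaying memory it requires overfitting. The context algorithm can be much worse than the block bootstrap.

**Example 1.1.** Suppose that all binary words of length $k$ have probability of order $2^{-k}$, and let $2^k=n^{5/4}$. A typical observed word occurs once, so its fitted transition probabilities are 0 and 1. The simulation copies the data until it meets a repeated word, after about $\ell=n^{1/4}$ steps. There it may continue from another occurrence. It thus resamples random blocks, joined only where $k$ letters agree. If memory decays like $\rho^k$, one may hope that the usual bias $1/\ell$ caused by the joins shrinks to $\rho^k/\ell$. We prove this. The difficulty is that the blocks and their possible successors are determined by the same data as the statistic.

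Earlier theory for the Markov bootstrap concerns fixed chains or small orders. For a fixed chain, see Kulperger and Prakasa Rao (1989) and, on countable spaces, Bouzebda and Trevezas (2027). Collet, Duarte and Galves (2005) prove a bootstrap central limit theorem for chains of infinite order by resampling excursions between occurrences of a word. They need $\rho<\delta^{18}$, where $\delta$ bounds the positive transition probabilities from below, and a number of excursions exponential in $k$. Once $k$ exceeds $\log n$ divided by the entropy rate by a fixed factor, even the law of a $k$-word is not estimated consistently by its frequencies, cf. Marton and Shields (1994).

The idea that matching the ends of blocks reduces bias is due to Carlstein et al. (1998). Rates faster than $n^{-1/3}$ are also available from the tapered block bootstrap [$n^{-2/5}$; Paparoditis and Politis, 2001] and from flat-top lag windows [nearly $n^{-1/2}$; Politis and Romano, 1995]. These two methods do not produce a categorical resample. Our lower bounds concern the Markov sieve, not all estimators.

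The proofs adapt two known ideas. One is that a cycle with a random matching is well connected [Bollobás and Chung, 1988]. The other is that exchanging continuations at equal states preserves Markov weights. This underlies sequence shuffling [Kandel et al., 1996] and Markov loop ensembles [Le Jan, 2015; Werner, 2016], and Bouzebda and Trevezas (2027) use it to study the bootstrap for a fixed chain. We turn it into a change of measure for non-Markovian data.

## 2 The Markov-sieve bootstrap for stationary categorical time series

Let $X_1,\ldots,X_n$ come from a stationary process with law $P$ and values in a set $\mathcal X$ of $d\ge2$ letters. Words $x_i^j=x_i\cdots x_j$ are written in chronological order, and $P(w)$ is the probability of the word $w$. As in the accuracy theorem of Bühlmann (2002), we consider
$$\hat\theta_n=(n-m+1)^{-1}\sum_{t=m}^n f(X_{t-m+1}^t),$$
with $m$ and $f:\mathcal X^m\to\mathbb R$ fixed. Put $\theta=\mathbb E[\hat\theta_n]$ and $\sigma^2=\lim n\operatorname{Var}(\hat\theta_n)$.

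### 2.1 The sieve

Arrange the sites $1,\ldots,n$ on a circle. For $k\ge m$, let $W_i$ be the word of length $k$ ending at site $i$, and let $N(w)$ count the occurrences of $w$ on the circle. The resample $X_1^*,\ldots,X_n^*$ is the stationary chain of order $k$ with
$$\hat P(w)=N(w)/n,\qquad \hat P(a|w)=N(wa)/N(w)\qquad(w\in\mathcal X^k,\ a\in\mathcal X).$$
Circular counts ensure that every observed word has a successor. Define $\hat\theta_n^*$ by the plug-in rule, and put $\theta^*=\mathbb E^*[\hat\theta_n^*]$,
$$\hat\sigma_k^2=n\operatorname{Var}^*(\hat\theta_n^*),\qquad \mathrm{KS}_k=\sup_x\big|\mathbb P^*[\hat\theta_n^*-\theta^*\le x]-\mathbb P[\hat\theta_n-\theta\le x]\big|.$$

### 2.2 The effective blocklength

Call site $i$ *repeated* if $N(W_i)\ge2$, and let $\hat M_k$ be the number of repeated sites. Its theoretical counterpart is $M_k$ below.

**Definition 2.1** *Put*
$$M_k=\sum_{w\in\mathcal X^k}\min\{nP(w),n^2P(w)^2\},\qquad \ell_k=n/M_k .$$
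*We call $\ell_k$ the effective blocklength. An order $k\ge m$ is admissible if $M_k\ge(\log n)^{c}$, where $c$ is a sufficiently large absolute constant.*

### 2.3 Tuning the order

We use the principle of Lepskii (1990). Let $\mathcal K=\{m\le k\le n:\hat M_k\ge n^{1/2}\}$. With a sufficiently large absolute constant $c'$, set
$$\hat k=\min\big\{k\in\mathcal K:\ |\hat\sigma_k^2-\hat\sigma_j^2|\le(\log n)^{c'}\hat M_j^{-1/2}\text{ for all }j\in\mathcal K,\ j>k\big\},\tag{2.1}$$
and $\hat k=m$ if $\mathcal K$ is empty.

## 3 Theoretical properties

Fix $0<\delta<1/d$, $C_0>0$ and $0<\rho<1$. Let $\mathcal P$ be the class of stationary laws whose conditional probabilities $P(a|x)$, given the infinite past $x$, satisfy:

**(A1)** $P(a|x)\ge\delta$ for all $a$ and $x$.

**(A2)** $\nu(j)\le C_0\rho^j$ for all $j\ge0$. Here $\nu(j)$ is the supremum of $|P(a|x)-P(a|x')|$ over letters $a$ and pasts $x,x'$ which share their last $j$ letters.

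Then $n\operatorname{Var}(\hat\theta_n)=\sigma^2+O(1/n)$. Put
$$\bar\nu(k)=\sum_{j\ge k}\nu(j),\qquad \beta=\frac{\log(1/\rho)}{\log d},\qquad \gamma=\min\Big\{\frac12,\frac{1+2\beta}{3+2\beta}\Big\}.$$

Throughout, $n$ is large. The symbol $\Lambda$ denotes a factor $C(\log n)^a$, which may change between occurrences. The exponent $a$ is absolute, and $C$ depends only on $d,\delta,C_0,\rho$ and $f$. Where $\sigma^2>0$ is assumed, $C$ may also depend on a lower bound for $\sigma^2$. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$. An event holds *with overwhelming probability* [w.o.p.] if its complement has negligible probability.

**Theorem 3.1** *Uniformly over $P\in\mathcal P$ and admissible $k$:*

*(i)* $\displaystyle |\mathbb E[\hat\sigma_k^2]-\sigma^2|\le\Lambda\Big(\frac{\bar\nu(k)}{\ell_k}+\frac{\ell_k}{n}\Big)$ *and* $\displaystyle\operatorname{Var}(\hat\sigma_k^2)\le\Lambda\frac{\ell_k}{n}$.

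*(ii) If $\sigma^2>0$ and $\ell_k\ge(\log n)^c$, then $\operatorname{Var}(\hat\sigma_k^2)\ge\ell_k/(\Lambda n)$.*

*(iii) If $\sigma^2>0$, then w.o.p. $\mathrm{KS}_k\le C|\hat\sigma_k^2-\sigma^2|+\Lambda(\ell_k/n)^{1/2}$.*

All proofs are in Appendix A.2. The block bootstrap with blocklength $\ell$ has variance of order $\ell/n$ and, in general, bias of order $1/\ell$. Up to logarithms, the Markov sieve has the same variance, while its leading bias carries the extra factor $\bar\nu(k)$. Since $k$ is of order $\log n$, this gains a power of $n$.

**Theorem 3.2** *Uniformly over $P\in\mathcal P$, the order (2.1) satisfies*
$$|\hat\sigma_{\hat k}^2-\sigma^2|=O_P\Big(\Lambda\min_{k\ge m}\big\{\bar\nu(k)/\ell_k+(\ell_k/n)^{1/2}\big\}\Big)=O_P(\Lambda n^{-\gamma}).$$
*If $\sigma^2>0$, the same bounds hold for $\mathrm{KS}_{\hat k}$.*

We have $\gamma>1/3$ for every $\rho<1$. For Markov chains of finite order in $\mathcal P$, the first bound is $\Lambda n^{-1/2}$. The next result shows that $\gamma$ is exact and that overfitting is needed to reach it.

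**Theorem 3.3** *Let $\mathcal X=\{-1,1\}$, let $\hat\theta_n$ be the sample mean, and let $\beta<1/2$. Write $r_k(P)=\mathbb E_P[(\hat\sigma_k^2-\sigma^2)^2]^{1/2}$.*

*(i)* $\displaystyle n^{-\gamma}/\Lambda\le\sup_{P\in\mathcal P}\ \min_{k\text{ admissible}}r_k(P)\le\Lambda n^{-\gamma}$.

*(ii)* $\displaystyle n^{-\beta}/\Lambda\le\sup_{P\in\mathcal P}\ \min_{k\ge1:\,2^k\le n}r_k(P)\le\Lambda n^{-\beta}$.

*(iii) Let $\hat\sigma^2_{\rm VLMC}$ be the VLMC-sieve estimate of Bühlmann (2002), with his cutoff $K_n\sim C_K\log n$, $C_K>2d+4=8$. There are $P_n\in\mathcal P$ under which*
$$\mathbb P\big[n\operatorname{Var}(\hat\theta_n)-\hat\sigma^2_{\rm VLMC}\ge n^{-3\beta}/C\big]\to1 .$$

These are worst-case statements, and the unfavourable processes depend on $n$. Those in (iii) are not sparse, so there is no conflict with Bühlmann's theorem.

Theorem 3.1 also locates the largest usable order. Let $h=-\lim k^{-1}\log\sum_{w\in\mathcal X^k}P(w)^2$ be the Rényi entropy rate of order two.

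**Corollary 3.1** *Let $P\in\mathcal P$ and $\sigma^2>0$. For a sufficiently large $C$, if*
$$C\log\log n\le k\le(2\log n-C\log\log n)/h,$$
*then $\hat\sigma_k^2\to\sigma^2$ and $\mathrm{KS}_k\to0$ in probability. If $k\ge(2\log n+3\log\log n)/h$, then $\hat\sigma_k^2\to0$ in probability.*

## 4 Examples

Consider a finite hidden Markov model with positive transition and emission probabilities. It satisfies (A1), and it satisfies (A2) because its filter forgets exponentially fast [Baum and Petrie, 1966]. Theorem 3.2 therefore applies to every such model. Persistent hidden states with weakly informative emissions give $\rho$ close to one. Table 4.1 shows the worst-case exponents in this range.

| $\beta$ | $\rho$ | Context algorithm | Best order with $2^k\le n$ | Block bootstrap | Order $\hat k$ |
|---|---|---|---|---|---|
| 0.05 | 0.966 | at most 0.15 | 0.05 | 0.333 | 0.355 |
| 0.10 | 0.933 | at most 0.30 | 0.10 | 0.333 | 0.375 |
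| 0.25 | 0.841 | – | 0.25 | 0.333 | 0.429 |

Table 4.1: Exponents $a$ of the rate $n^{-a}$ for binary series, ignoring logarithms.

For the unfavourable processes in Theorem 3.3(i), the rate is attained with about $n^{4/(3+2\beta)}$ contexts. Almost all of them never occur in the sample.

## 5 Conclusions

For positive chains with exponentially decaying memory, the Markov sieve has a better rate than the block bootstrap, and sparsity is not needed. The gain does not depend on a good estimate of the transition law. Parsimony can even destroy it, by removing weak dependence at long lags which the overfitted chain simply copies.

Our results are asymptotic, and the logarithmic factors have not been optimized. Calibration of (2.1) for moderate samples remains open, as do polynomially decaying memory and studentized statistics.

## A Appendix: Theory

### A.1 Notation and consequences of the assumptions

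Fix an admissible $k$ and write $M,\ell,\bar\nu$ for $M_k,\ell_k,\bar\nu(k)$. Assume without loss of generality that $\theta=0$ and $|f|\le1$. Put $b=\lceil(\log n)^2\rceil$. Since $M\le n^2(1-\delta)^k$, we have $k=O(\log n)$. The constant $c$ is chosen so that $M$ dominates the finitely many factors $\Lambda$ with which it is compared in the proof of Theorem 3.1.

**Finite dependence.** If two pasts $x,x'$ share their last $j\ge0$ letters, then for every word $v$,
$$P(v|x)\le e^{\bar\nu(j)/\delta}P(v|x').\tag{A.1}$$
In particular, $P(v|x)\asymp P(v)$.

We use the construction of Comets, Fernández and Ferrari (2002). Under (A1) and (A2), it provides i.i.d. variables $U_t$ such that $X_t$ equals a fixed function of $U_{t-b+1},\ldots,U_t$, except with probability $Ce^{-b/C}$. It also couples chains started at time 0 from any two pasts so that they agree after time $b/2$, with the same exceptional probability. Together with (A.1), this gives, uniformly in $v$ and $x$,
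$$\mathbb P[X_{b+1}^{b+r}=v\mid X_{-\infty}^0=x]=P(v)(1+O(e^{-b/C})).\tag{A.2}$$
We replace the sample by these functions of $b$ variables and suppress the resulting negligible errors. The *seam* consists of the sites $1,\ldots,k$. Outside it, $W_i$ has law $P$ and depends only on $U_{i-2b+1},\ldots,U_i$.

Let $p=\max_{w\in\mathcal X^k}P(w)$. Since $1/\ell=\sum_wP(w)\min\{1,nP(w)\}$ and $\ell\le n$,
$$p\le1/\ell,\qquad \sum_wP(w)^2\le1/\ell^2,\qquad \mathbb P[W_i=W_j]\le Cp\quad(k\le i<j\le n).\tag{A.3}$$
For the last bound, note that $W_j=W_i$ determines $W_j$ from the letters preceding it, and apply (A.1).

**The walk on sites.** Partition the sites into *classes* according to $W_i$. Let $\Pi(i,\cdot)$ be uniform on the class of $i$, and put $Q(i,j+1)=\Pi(i,j)$. The matrix $Q$ is irreducible and doubly stochastic. If $(i_t)$ is its stationary chain, then $(X_{i_t})$ is the bootstrap process.

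Let $f_i$ be the value of $f$ at the $m$-word ending at $i$, let $\bar f$ be the average of the $f_i$, and put $S_t=\sum_{s=0}^{t-1}f_{i_s}$. Write $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$. Let $\Pi_0$ denote averaging over all sites, and let $\|\cdot\|$ be the supremum norm or its operator norm. Let $G$ invert $\mathrm{Id}-Q$ on functions of mean zero, with $G1=0$. Summing the covariances gives
$$\operatorname{Var}^*(S_t)=tV-2\langle G^\top f,Q(\mathrm{Id}-Q^t)Gf\rangle,\qquad V=2\langle f,Gf\rangle-\langle f,f\rangle+\bar f^2\ \ge0.\tag{A.4}$$

If two partitions agree outside a set $I$ of sites, their kernels satisfy
$$\sum_{i,j}|\Pi(i,j)-\Pi'(i,j)|\le6|I|.\tag{A.5}$$
Indeed, for $i\notin I$, the two rows conditioned to avoid $I$ coincide. Their distance is thus at most $2\Pi(i,I)+2\Pi'(i,I)$, and both kernels are doubly stochastic.

### A.2 Proofs

Suppose that at most $n$ variables $|Z_i|\le1$ have dependence range at most $\Lambda$. Bernstein's inequality on residue classes shows that w.o.p.
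$$\Big|\sum(Z_i-\mathbb EZ_i)\Big|\le\Lambda\Big(1+\big(\sum\mathbb EZ_i^2\big)^{1/2}\Big).\tag{A.6}$$

**Lemma A.1** *A site outside the seam is repeated with probability at most $\Lambda/\ell$. Moreover, w.o.p.:*

*(a) $|\sum_{i\in I}f_i|\le\Lambda|I|^{1/2}$ for every arc $I$;*

*(b) $1+N(w)\ge(1+nP(w))/\Lambda$ for all $w\in\mathcal X^k$;*

*(c) $\sum_{w\in\mathcal X^k:N(w)>0}P(w)\le\Lambda/\ell$;*

*(d) every arc of at most $\ell$ sites contains at most $\Lambda$ repeated sites.*

Proof: Parts (a) and (b) follow from (A.6). In (b), only the at most $n$ words with $nP(w)\ge1$ need checking. In (c), these words and the words of the seam contribute at most $(k+1)/\ell$. The others contribute at most $n^{-1}\sum_{i>k}nP(W_i)1_{[nP(W_i)<1]}$. This sum over $i$ has mean at most $M$, so (A.6) applies.

For (d), the seam creates at most $2k$ additional repeated sites, and we discard it. The indicators that $i$ has an equal word within distance $2b$ are $6b$-dependent, with means at most $\Lambda/\ell$ by (A.3). They are handled by (A.6).

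Next let $Z_i$ indicate that $W_i$ occurs at a site $j\le i-2b$. Given $(U_s)_{s\le i-2b}$, its mean $q_i$ is at most the sum in (c). Along each residue class modulo $2b$, the process $\exp\sum(Z_i-(e-1)q_i)$ is a supermartingale. Hence w.o.p. $\sum Z_i\le\Lambda$ on every arc of at most $\ell$ sites. Occurrences at $j\ge i+2b$ are treated in reverse time. The same decomposition proves the first assertion. □

The next result controls the fitted chain from every starting point. Put $[\varphi]=\max|\sum_{i\in I}\varphi_i|$, the maximum being over arcs of at most $\ell$ sites.

**Proposition A.1** *W.o.p., $M/\Lambda\le\hat M_k\le\Lambda M$, and $\|G\varphi\|+\|G^\top\varphi\|\le\Lambda[\varphi]$ for all $\varphi$ of mean zero.*

Proof: *Step 1: many pairs.* The words at the $n_1=\lfloor n/(2b)\rfloor$ sites $2b,4b,\ldots$ are i.i.d. Choose uniformly a largest family of disjoint pairs of these sites with equal words, and let $q$ be its size.

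To bound $q$ from below, use only a Poisson$(n_1/2)$ number of the sites. The word counts are then independent Poisson variables with means $\lambda_w=n_1P(w)/2$. Split each into $\lceil\lambda_w\rceil$ i.i.d. Poisson variables. Every one of these which is at least 2 yields a pair. Their expected number is at least $\sum_w\min\{\lambda_w,\lambda_w^2\}/C\ge M/(Cb^2)$. By Chernoff's bound, $q\ge M/\Lambda$ w.o.p. With Lemma A.1(d), this proves the claim about $\hat M_k$.

*Step 2: expansion.* By exchangeability, given $q$, the $2q$ paired sites form a uniform subset of the $n_1$ sites and carry a uniform matching. So w.o.p. consecutive paired sites are at distance at most $\Lambda\ell$. Join consecutive paired sites into a cycle and add the matching.

Consider a set of $a\le q$ vertices of this cubic graph. If it consists of more than $a/b$ arcs, at least $a/b$ cycle edges leave it. Otherwise $a\ge b$, and there are at most $2n^{2a/b}$ such sets. For one of them, expose successively the partners of $\lfloor a/2\rfloor$ of its still unmatched vertices. Each partner lies outside the set with conditional probability at least $1/4$. Thus fewer than $a/16$ matching edges leave the set with probability at most $e^{-a/C}$.

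By a union bound, the edge expansion is w.o.p. at least $1/b$. Cheeger's inequality then gives a Poincaré inequality on this graph with constant $Cb^2$.

*Step 3: the chain on repeated sites.* Let $R$ be the set of repeated sites and $j^+$ the successor of $j$ in $R$. The kernel $K(i,j^+)=\Pi(i,j)$ on $R$ is doubly stochastic, so
$$2\sum_{i\in R}u_i\big((\mathrm{Id}-K)u\big)_i=\sum_{\text{classes }F\subset R}|F|^{-1}\sum_{i,j\in F}(u_i-u_{j^+})^2 .$$
Let $a$ and $a^+$ be the means of $u_i$ and $u_{i^+}$ over $i\in F$. The term of the class $F$ equals
$$\sum_{i\in F}(u_i-a)^2+\sum_{i\in F}(u_{i^+}-a^+)^2+|F|(a-a^+)^2 .$$
It dominates $\frac13\sum_{i\in F}(u_i-u_{i^+})^2$. It also dominates half the sum of $(u_i-u_j)^2$ over the chosen pairs in $F$.

By Lemma A.1(d), at most $\Lambda$ points of $R$ lie between consecutive paired sites. Step 2 and the Cauchy–Schwarz inequality therefore bound the quadratic form from below by $\sum_Ru_i^2/\Lambda$ whenever $\sum_Ru_i=0$. For such $u$,
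$$\|e^{-s(\mathrm{Id}-K)}u\|\le\min\{1,n^{1/2}e^{-s/\Lambda}\}\|u\| .$$
Integrating over $s\ge0$ gives $\|(\mathrm{Id}-K)^{-1}u\|\le\Lambda\|u\|$.

*Step 4.* Let $u=G\varphi$. Outside $R$ we have $u_i=\varphi_i+u_{i+1}$. Hence $u_{j+1}=\Phi_j+u_{j^+}$ for $j\in R$, where $\Phi_j=\sum_{j<i<j^+}\varphi_i$. On $R$, therefore, $(\mathrm{Id}-K)u=\varphi+\Pi\Phi$.

The gaps of $R$ have length at most $\Lambda\ell$, so the right side is bounded by $\Lambda[\varphi]$. By Step 3, $u$ has oscillation at most $\Lambda[\varphi]$ on $R$, and hence on the circle. As $u$ has mean zero, the bound for $G$ follows. Up to conjugation by a shift, $Q^\top$ is the kernel $Q$ of the same partition on the reflected circle. This gives the bound for $G^\top$. □

We record some consequences, all valid w.o.p. First, Lemma A.1(a) and (A.4) give
$$\|Gf\|+\|G^\top f\|\le\Lambda\ell^{1/2},\qquad V\le\Lambda\ell^{1/2},\qquad \hat\sigma_k^2=V+O(\Lambda/M).\tag{A.7}$$
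Under expectations, $V$ will mean $\min\{V,n\}$. Note that $\hat\sigma_k^2\le n$ always.

Second, $\|G\|\le\Lambda\ell$. Fix a small absolute $\eta>0$. We can choose a deterministic $H=\lceil\Lambda\ell\rceil\ge100b^2\ell$ such that
$$A_0=H^{-1}\sum_{t=0}^{H-1}Q^t\quad\text{satisfies}\quad\|A_0-\Pi_0\|=\|(\mathrm{Id}-Q^H)G\|/H\le\eta .\tag{A.8}$$
Let $\zeta$ be an auxiliary sum of $b$ independent uniform variables on $\{0,\ldots,H-1\}$. Then $\mathbb E_\zeta Q^\zeta-\Pi_0=(A_0-\Pi_0)^b$ is negligible. Put $T=(b+3)H$. Since $\bar f^2\le\Lambda/n$, formula (A.4) yields
$$V=H^{-1}\mathbb E_\zeta\mathbb E^*[S_{2H+\zeta}^2-S_{H+\zeta}^2]+O(\Lambda/M).\tag{A.9}$$

Third, let $J$ count the visits of the walk to $R$ before time $T$. Apply Proposition A.1 to $1_R-|R|/n$. This gives $\mathbb E_i^*[J]\le\Lambda$ for every starting site $i$. By the Markov property, $J$ has an exponential tail on the scale $\Lambda$. The path consists of at most $J+1$ arcs, so by Lemma A.1(a),
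$$\max_i\mathbb E_i^*\exp\Big(\Lambda^{-1}\big(J+\ell^{-1/2}\max_{t\le T}|S_t|\big)\Big)\le2 .\tag{A.10}$$

To compute the bias, we allow the sites to form several circles. A *configuration* is a pair $(\pi,x)$, where $\pi$ is a permutation of the sites and $x\in\mathcal X^n$. Words are read along $\pi$. The walk of a configuration moves from $i$ to $\pi(j)$, with $j$ uniform in the class of $i$. The sample is the configuration $(\pi_+,X)$, where $\pi_+(i)=i+1$. Define a probability measure on configurations by
$$\mu(\pi,x)\ \propto\ \prod_{i=1}^nP\big(x_i\mid x_{\pi^{-b}(i)}\cdots x_{\pi^{-1}(i)}\big).$$
A *switch* replaces $\pi$ by $\pi\tau$, where $\tau$ transposes two sites with equal $k$-words.

**Lemma A.2** *(a) A switch preserves the $(k+1)$-word ending at each site. It changes $\log\mu$ by at most $C\bar\nu$. For $\tau=(i\,j)$, this change is determined by the sites $\pi^r(i),\pi^r(j)$ with $|r|\le b$ and their letters.*

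*(b) Let $(\pi,x)\sim\mu$, relabelled so that its cycles are consecutive intervals. It can be coupled with the sample so that w.o.p. $\pi(i)=i+1$ and $x_i=X_i$ at all but $\Lambda$ sites.*

Proof: (a) The $k$-words are the unique solution of the following recursion: $W_{\pi(i)}$ arises from $W_i$ by deleting the first letter and appending $x_{\pi(i)}$. The same words solve the recursion for $\pi\tau$. So each site keeps its $k$-word, and also the $k$-word of its predecessor.

Suppose that the backward orbit of a site first meets $\{i,j\}$ after $s\ge1$ steps. Then the $k+s-1$ letters preceding that site are unchanged. There are at most two such sites for each $s$, and only $s\le b$ matters. Their factors change $\log\mu$ by at most $2\sum_{s\ge1}\nu(k+s-1)/\delta$, and they involve only the stated orbits.

(b) Given $\pi$, different cycles carry independent letters. By (A.1), the total weight of the letterings of any one cycle lies in $[1/C,C]$. For the number $K_\pi$ of cycles of a uniform permutation and fixed $a>0$, we have $\mathbb E[a^{K_\pi}]=\prod_{i\le n}(1+(a-1)/i)=n^{O(1)}$. Hence $\mu(K_\pi>b)\le n^{C}e^{-b}$.

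On a cycle of length $r\ge3b$, the weight of $x_1^r$ is $(1+O(n\rho^b))P(x_1^r|z)$, for any past $z$ ending in $x_{r-b+1}^r$. Sum over $x_1^b$ and use (A.2). The last $r-b$ letters then have the stationary law, up to negligible error. The corresponding pieces of the sample are independent, so all these pieces can be coupled. At most $3b^2$ sites remain. □

We now construct an approximation to the unconditional law of a bootstrap path. Until the end of Proposition A.3, assume
$$\bar\nu\le(\log n)^{-c_1},\tag{A.11}$$
where $c_1$ is a large absolute constant.

Let $y_0$ be a uniform site, independent of the sample, and put $y_t=y_0+t$ for $t\le T$. Let $O$ be the set of sites at distance more than $10b$ from all $y_t$, and let $N_O$ count words in $O$. Let $\mathcal O$ be the $\sigma$-field generated by $y_0$ and the $U_i$ with $i$ at distance more than $5b$ from all $y_t$.

Let $\mathcal A\in\mathcal O$ be the event that all $y_t$ are more than $20b$ from the seam and that Lemma A.1(b),(c) hold for $N_O$. As $|O|\ge n/2$, we have $\mathbb P[\mathcal A^c]\le\Lambda/M$.

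Given the sample and $y_0$, draw $j_0,\ldots,j_{T-1}$ independently, with $j_t$ uniform on
$$\{y_t\}\cup\{i\in O:W_i=W_{y_t}\}.$$
Call $t$ a *jump* if $j_t\ne y_t$. Let $\tau_t=(y_t\,j_t)$, and let $\tau_t$ be the identity for $t\ge T$. With $B=8b^2$, put
$$\Delta_t=\log\frac{\mu(\pi_+\tau_{t+B}\cdots\tau_{t+1}\tau_t,X)}{\mu(\pi_+\tau_{t+B}\cdots\tau_{t+1},X)},\qquad \tilde L=1_{\mathcal A}\exp\sum_{t<T}\Delta_t,\qquad Y_t=f_{y_t}.$$

Condition on $\mathcal O$, on the event $\mathcal A$. Then $(Y_t)$ has the true stationary law. By Lemma A.2(a), $\Delta_t$ involves only the sites $y_u,j_u$ with $t\le u\le t+B$ and the letters within distance $b$ of them. So $(Y_t,\Delta_t)$ is $D$-dependent with $D=9b^2$, and it is stationary for $t<T-B$. Moreover,
$$|\Delta_t|\le C\bar\nu1_{[t\text{ jump}]},\qquad \mathbb P[t\text{ jump}\mid\mathcal O]\le\Lambda/\ell,\qquad \mathbb P[j_t=i\mid\mathcal O]=\frac{P(W_i)}{1+N_O(W_i)}\le\frac\Lambda n\quad(i\in O).\tag{A.12}$$
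By (A.6), there are w.o.p. at most $\Lambda$ jumps, and then $\sum|\Delta_t|\le\Lambda\bar\nu\le1$. Hölder's inequality over residue classes and (A.11) give $\mathbb E[\exp(2\sum|\Delta_t|)\mid\mathcal O]\le2$. Negligible events therefore remain negligible after weighting by $\exp\sum|\Delta_t|$.

**Proposition A.2** *For every function $\Psi$ with $|\Psi|\le1$,*
$$\big|\mathbb E\,\mathbb E^*[\Psi(f_{i_0},\ldots,f_{i_T})]-\mathbb E[\Psi(Y_0,\ldots,Y_T)\tilde L]\big|\le\Lambda/M .$$

Proof: *Step 1: passing to $\mu$.* Use the coupling of Lemma A.2(b). Let $I_0$ consist of the sites within $3b$ of an exceptional site. The two configurations have equal words outside $I_0$. At most $2|I_0|$ further sites are repeated in exactly one of them. Add these to obtain a set $I$, so that $|I|\le\Lambda$ w.o.p.

Both walks are stationary with uniform marginals. By (A.5), they can be coupled to agree and to avoid $I$ for $T$ steps, except with probability $\Lambda T/n\le\Lambda/M$. We may therefore replace the sample by $(\pi_0,x)\sim\mu$. By (A.10), the walk of $(\pi_0,x)$ makes at most $\Lambda$ visits to repeated sites, except with probability $\Lambda/M$.

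*Step 2: an exact change of measure.* Define a *forward* process. Start from $(\pi_0,x)\sim\mu$ and a uniform site $i_0$. Choose $j_t'$ uniformly in the class of $i_t$, and set
$$\pi_{t+1}=\pi_t\,(i_t\,j_t'),\qquad i_{t+1}=\pi_t(j_t')=\pi_{t+1}(i_t).$$
Switches change neither the classes $F$ nor the sets $\pi_t(F)$. Hence $(i_t)$ is exactly the walk of $(\pi_0,x)$.

Define also a *backward* process. Start from $(\pi_T,x)\sim\mu$ and a uniform site $i_T$. Set $i_t=\pi_{t+1}^{-1}(i_{t+1})$, choose $j_t'$ uniformly in its class, and put $\pi_t=\pi_{t+1}(i_t\,j_t')$.

Both processes have the same possible trajectories. A trajectory has forward probability $\mu(\pi_0,x)n^{-1}\prod_{t<T}N(W_{i_t})^{-1}$. Its backward probability is the same expression with $\mu(\pi_T,x)$. The density of the forward law with respect to the backward law is therefore
$$L=\mu(\pi_0,x)/\mu(\pi_T,x).$$

*Step 3: the backward path.* Now couple $(\pi_T,x)$ with the sample, define $I$ as in Step 1, and take $y_T=i_T$. By (A.5), uniform choices from the classes of the $y_t$ in the two configurations can be coupled so that they agree, and so that they and the $y_t$ avoid $I$. This fails with probability at most $\Lambda/M$. These choices can be taken equal to the $j_t$ unless one falls outside $O\cup\{y_t\}$.

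We bound the probability of the last event by Lemma A.1(b) and (A.1). For sites $i,y$ outside the seam with $|i-y|\ge k$,
$$\mathbb E\Big[\frac{1_{[W_i=W_y]}}{N(W_y)}\Big]\le\Lambda\sum_w\frac{P(w)^2}{1+nP(w)}\le\frac{\Lambda}{n\ell}.$$
If $0<r=|i-y|<k$, the common word $w$ has period $r$. It is determined by its last $r$ letters $z$, and $wz$ must occur. The expectation is then at most
$$\Lambda\sum_{z\in\mathcal X^r}\frac{P(w)P(z)}{nP(w)}=\frac\Lambda n .$$
Summing over $y=y_t$ and $i\notin O$, $i\neq y$, gives $\Lambda(T^2/(n\ell)+T/n)\le\Lambda/M$.

When these couplings succeed, no switch with index $s\ge t$ moves $y_{t-1}$. Downward induction then gives $i_t=y_t$, $j_t'=j_t$ and $\pi_t=\pi_T\tau_{T-1}\cdots\tau_t$.

*Step 4: locality of $L$.* Let $\mathcal G$ be the event that the couplings succeed, that $\mathcal A$ holds, that there are at most $\Lambda$ jumps, and that no two jumps $s,t$ with $|s-t|>4b$ have $j_s$ within distance $4b$ of $j_t$. By (A.12) and conditional independence, the last requirement fails with probability at most $\Lambda T^2/(n\ell)$. Thus $\mathbb P[\mathcal G^c]\le\Lambda/M$.

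On $\mathcal G$, follow $\pi_{t+1}$ for $b$ steps, forward or backward, from $y_t$ or $j_t$. In one step, the point is moved by at most two transpositions, because each $y_u$ belongs to only one. Successive transpositions met in this way, starting with $\tau_t$, have endpoints within distance $b$. Their indices thus differ by at most $4b$. So no transposition with index above $t+8b^2$ is met.

These orbits also avoid the exceptional sites. By Lemma A.2(a), $\log\mu(\pi_t,x)-\log\mu(\pi_{t+1},x)=\Delta_t$. Hence $L=\tilde L$ on $\mathcal G$.

Finally, $\mathbb E[\tilde L1_{\mathcal G^c}]\le\Lambda/M$, since $\tilde L\le e$ outside a negligible event. Also, $L\le e$ on trajectories with at most $\Lambda$ nontrivial switches. By Step 1, the other trajectories have forward probability at most $\Lambda/M$. Therefore $\mathbb E[L1_{\mathcal G^c}]\le e\,\mathbb P[\mathcal G^c]+\Lambda/M$, which completes the proof. □

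For any $u$ with $H\le u\le T-H$, define
$$\kappa=\mathbb E\Big[1_{\mathcal A}\sum_{s,r}\operatorname{Cov}(Y_sY_r,\Delta_u\mid\mathcal O)\Big].\tag{A.13}$$
Only indices $s,r$ within $4D$ of $u$ contribute. So $\kappa$ does not depend on $u$, and $|\kappa|\le\Lambda\bar\nu/\ell$ by (A.12).

**Proposition A.3** $\ \mathbb E[\hat\sigma_k^2]=\sigma^2+\kappa+O(\Lambda/M+\Lambda\bar\nu^2/\ell)$.

Proof: Work conditionally on $\mathcal O$, on the event $\mathcal A$. For a set $F$ of times, put $L_F=\exp\sum_{u\in F}\Delta_u$. Let $F_s=\{u:|u-s|\le D\}$.

Suppose that $|s-r|>3D$. The centred variable $Y_s$ is independent of all variables indexed outside $F_s$, and likewise for $Y_r$. Hence
$$\mathbb E[Y_sY_r\tilde L]=\mathbb E\big[Y_s(L_{F_s}-1)\,Y_r(L_{F_r}-1)\,L_{(F_s\cup F_r)^c}\big]=O(\Lambda\bar\nu^2/\ell^2).$$
Here we used that the last factor is w.o.p. at most $e$, that $L_{F_s}$ and $L_{F_r}$ are independent, and (A.12).

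Suppose that $|s-r|\le3D$. Put $F=F_s\cup F_r$ and $Z=Y_sY_r-\mathbb E[Y_sY_r]$. Then $Z$ is independent of $L_{F^c}$, and $L_{F^c}=1+O(\Lambda\bar\nu)$ w.o.p. Thus
$$\mathbb E[Z\tilde L]=\mathbb E[Z(L_F-1)L_{F^c}]=\sum_{u}\operatorname{Cov}(Y_sY_r,\Delta_u)+O(\Lambda\bar\nu^2/\ell).$$

Let $H\le t\le T-2H$. Sum over all pairs with $t\le\max\{s,r\}<t+H$, use stationarity, and remove the conditioning. This gives
$$H^{-1}\mathbb E\Big[\Big\{\Big(\sum_{s<t+H}Y_s\Big)^2-\Big(\sum_{s<t}Y_s\Big)^2\Big\}\tilde L\Big]=\sigma^2\mathbb E[\tilde L]+\kappa+O(\Lambda\bar\nu^2/\ell).$$
Proposition A.2 with $\Psi=1$ gives $\mathbb E[\tilde L]=1+O(\Lambda/M)$. By (A.10) and Lemma A.1(a), the squared sums may be truncated at $\Lambda\ell$ under both laws in that proposition. So the left side equals $H^{-1}\mathbb E\,\mathbb E^*[S_{t+H}^2-S_t^2]+O(\Lambda/M)$. Now use (A.9) and (A.7). □

**Proof of Theorem 3.1.**

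*(i)* Under (A.11), the bias bound follows from Proposition A.3. If (A.11) fails, then $k=O(\log\log n)$. In that case $P(w)\ge\delta^k\ge1/n$ for all $w$, so $\ell=1$. The bound then follows from (A.7), after enlarging $\Lambda$.

For the variance, replace $U_i$ by an independent copy and mark the new quantities by a prime. Words change only on an arc $I_i$ of at most $2b$ sites. The identity $G'-G=G(Q'-Q)G'$ gives
$$\langle f',G'f'\rangle-\langle f,Gf\rangle=\langle f'-f,G'f'\rangle+\langle G^\top f,f'-f\rangle+\langle G^\top f,(Q'-Q)G'f'\rangle .$$
We have $Q'=Q$ unless $I_i$ meets $R\cup R'$. By (A.5) and (A.7), w.o.p.
$$|V-V'|\le\Lambda n^{-1}\big(\ell^{1/2}+\ell\,1_{[I_i\cap(R\cup R')\ne\emptyset]}\big).\tag{A.14}$$
The probabilities of these events sum over $i$ to at most $\Lambda\mathbb E|R|\le\Lambda M$. The Efron–Stein inequality gives $\operatorname{Var}(V)\le\Lambda(n\ell+M\ell^2)/n^2\le\Lambda/M$. Conclude by (A.7).

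*(ii)* For sites $i$ far from the seam, put
$$\xi_i=\sum_s\big(\mathbb E[f_s\mid U_r,\,r\le i]-\mathbb E[f_s\mid U_r,\,r<i]\big).$$
These are martingale differences. Each is a function of $U_{i-2b},\ldots,U_i$, with $|\xi_i|\le\Lambda$ and $\mathbb E\xi_i^2=\sigma^2$. Let $\nabla_i$ denote a quantity minus its value after $U_i$ is resampled. Put $\phi_i=\sum_s\nabla_if_s$, so that $\mathbb E[\phi_i\xi_i]=\sigma^2$.

Consider pairs with $n/4\le i\le n/2$ and $30b<j-i\le\ell/\Lambda_0$, where $\Lambda_0$ is a large factor of type $\Lambda$. The products $\xi_i\xi_j$ are centred and orthogonal, with second moment $\sigma^4$. We show that
$$\mathbb E[V\xi_i\xi_j]=\mathbb E[(\nabla_i\nabla_jV)\xi_i\xi_j]\ge\sigma^4/(2n).\tag{A.15}$$
There are at least $n\ell/\Lambda$ such pairs. Bessel's inequality then gives $\operatorname{Var}(V)\ge1/(\Lambda M)$, and (A.7) proves (ii).

The equality in (A.15) holds because $\xi_i\xi_j$ integrates to zero in $U_i$ and in $U_j$. Let $\mathcal E_i$ be the event that a site within $4b$ of $i$ is repeated in one of the four samples entering $\nabla_i\nabla_jV$. Then
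$$\mathbb P[\mathcal E_i]\le\Lambda/\ell,\qquad \mathbb P[\mathcal E_i\cap\mathcal E_j]\le\Lambda/\ell^2 .$$
For the second bound, distinguish whether the other occurrence lies within $10b$ of $i$, within $10b$ of $j$, or elsewhere. A match between the two neighbourhoods has probability at most $\Lambda\sum_wP(w)^2\le\Lambda/\ell^2$. Matches inside the two neighbourhoods are independent events of probability at most $\Lambda/\ell$. A match with a word elsewhere has probability at most $\Lambda/\ell$ w.o.p., given all $U_s$ which do not enter the window concerned, by Lemma A.1(c).

Let $\Pi^\circ$ arise from $\Pi$ by making all sites within $4b$ of $i$ or $j$ singletons, and let $G^\circ$ be the corresponding matrix $G$. Then $\Pi^\circ$, $(\phi_i,\xi_i)$ and $(\phi_j,\xi_j)$ are independent. Outside $\mathcal E_i\cup\mathcal E_j$, all four samples have the kernel $\Pi^\circ$.

The equations $(\mathrm{Id}-Q)G=G(\mathrm{Id}-Q)=\mathrm{Id}-\Pi_0$ show that $G^\circ(r,s)$ and $G^\circ(s,r)$ vary by $O(b/n)$ as $r$ and $s$ range over the two windows. Hence, outside $\mathcal E_i\cup\mathcal E_j$,
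$$\nabla_i\nabla_jV=2n^{-1}\phi_i\phi_j\Gamma+O(\Lambda/n^2),\qquad \Gamma=G^\circ(i,j)+G^\circ(j,i).$$

By Proposition A.1, the entries of $G$ are w.o.p. at most $\Lambda$. Averaging $G=\sum_{t<t_0}(Q^t-\Pi_0)+Q^{t_0}G$ over $t_0=H+\zeta$ gives $G(r,s)\ge\sum_{t<H}Q^t(r,s)-\Lambda/M$. Let $\chi$ indicate that all sites between $i$ and $j$ are singletons of $\Pi^\circ$. Outside $\mathcal E_i\cup\mathcal E_j$, it follows that $\Gamma$ equals w.o.p. its projection $\Gamma'$ onto $[\chi-\Lambda/M,\Lambda]$. The variable $\Gamma'$ depends only on $\Pi^\circ$. By Lemma A.1, $\mathbb E\Gamma'\ge1/2$ if $\Lambda_0$ is large.

By (A.14), $|\nabla_i\nabla_jV|$ is at most $\Lambda\ell^{1/2}/n$ if exactly one of $\mathcal E_i,\mathcal E_j$ occurs, and at most $\Lambda\ell/n$ if both occur. Altogether,
$$\mathbb E[V\xi_i\xi_j]=2n^{-1}\sigma^4\,\mathbb E\Gamma'+O(\Lambda n^{-1}\ell^{-1/2}),$$
which proves (A.15).

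*(iii)* We may assume $V\ge\sigma^2/2$, since otherwise the bound is trivial. Replace $f$ by $f-\bar f$, which preserves (A.10). For complex $z$, put $Q_z=\operatorname{diag}(e^{zf})Q$ and $A_z=H^{-1}\sum_{t<H}Q_z^t$. By (A.10), there is $r_0=1/(\Lambda\ell^{1/2})$ such that
$$\|Q_z^t-Q^t\|\le\eta\qquad(|z|\le r_0,\ t\le H).$$
By (A.8), $\|A_z-\Pi_0\|\le2\eta$. So $A_z$ has an analytic rank-one spectral projection $E_z=\Pi_0+O(\eta)$, and $\|A_z^b(\mathrm{Id}-E_z)\|\le C2^{-b}$.

As $Q_z$ commutes with $A_z$, the vector $E_z1=1+O(\eta)$ is an eigenvector of $Q_z$. The first $H$ powers of its eigenvalue are $1+O(\eta)$. The eigenvalue is thus $e^{\lambda(z)}$, with $\lambda$ analytic and $|\lambda|\le1/H$. Differentiating the eigenvalue equation gives $\lambda(0)=\lambda'(0)=0$ and $\lambda''(0)=V$. Cauchy's estimates yield
$$\lambda(z)=Vz^2/2+O(\Lambda\ell^{1/2}|z|^3)\qquad(|z|\le r_0/2).$$
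The function $\psi(z)=\langle1,A_z^bE_z1\rangle$ is bounded on $|z|\le r_0/b$, because $|\lambda(z)|\le|z|/(r_0H)$. Hence $\psi(z)=1+O(\Lambda\ell^{1/2}|z|)$ there.

Put $n'=n-m+1$. For imaginary $z$, the matrix $Q_z$ is a contraction, so
$$\mathbb E_\zeta\mathbb E^*[e^{zS_{n'+\zeta}}]=\langle1,Q_z^{n'}A_z^b1\rangle=e^{n'\lambda(z)}\psi(z)+O(2^{-b}).$$
For $|t|\le M^{1/2}/\Lambda$, the characteristic function of $S_{n'+\zeta}/(n'V)^{1/2}$ therefore differs from $e^{-t^2/2}$ by at most
$$\Lambda M^{-1/2}(|t|+|t|^3)e^{-t^2/4}+C2^{-b}.$$
For $|t|\le n^{-2}$, we use instead the trivial bound $Cn|t|$. Esseen's smoothing inequality gives Kolmogorov distance at most $\Lambda M^{-1/2}$ from the standard normal law.

By (A.10), $|S_{n'+\zeta}-S_{n'}|\le\Lambda\ell^{1/2}$ except with negligible probability, so the same bound holds for $S_{n'}$. The original statistic is within $\Lambda n^{-1/2}$ of its normal limit, by the Berry–Esseen bound of order $b^2n^{-1/2}$ for bounded $2b$-dependent variables [Chen and Shao, 2004]. The two normal laws are within $C|V-\sigma^2|$ of each other. □

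**Proof of Theorem 3.2.**

We have $\delta M_k\le M_{k+1}\le M_k$. Since $\min\{x,x^2\}\ge x^2/(1+x)$, and the latter function is convex, Jensen's inequality gives
$$\ell_k\le1+d^k/n .\tag{A.16}$$
Let $k_0$ be the least $k\ge m$ with $\bar\nu(k)/\ell_k\le M_k^{-1/2}$. By monotonicity, this inequality holds for all $k\ge k_0$, and $M_{k_0}^{-1/2}$ is at most $C$ times the minimum in the theorem. That minimum is at most $2M_{k_0}^{-1/2}$.

We claim that $M_{k_0}\ge n^{2\gamma}/C$. If $k_0=m$, then $M_{k_0}=n$. Otherwise let $k=k_0-1$. Either $M_k\ge n/2$, or (A.16) gives $d^k\ge n^2/(2M_k)$. In the second case,
$$n<\bar\nu(k)M_k^{3/2}\le C(M_k/n^2)^\beta M_k^{3/2}.$$
The claim follows in both cases.

By Proposition A.1, w.o.p. $\hat M_k$ and $M_k$ agree up to a factor $\Lambda$ for all admissible $k$. Since $\hat M_k$ is nonincreasing in $k$, w.o.p. $\mathcal K$ contains $k_0$ and only admissible orders.

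There are $O(\log n)$ admissible orders. By Theorem 3.1(i) and Chebyshev's inequality, with probability tending to one, $|\hat\sigma_k^2-\sigma^2|\le\Lambda M_k^{-1/2}$ for all admissible $k\ge k_0$. For large $c'$, this implies $\hat k\le k_0$. Then (2.1) gives $|\hat\sigma_{\hat k}^2-\sigma^2|\le\Lambda M_{k_0}^{-1/2}$. Theorem 3.1(iii) holds simultaneously for all admissible orders, and $M_{\hat k}\ge M_{k_0}$. This bounds $\mathrm{KS}_{\hat k}$. □

**Proof of Theorem 3.3.**

*(i) and (ii).* The upper bounds follow from Theorem 3.1(i), with $k=k_0$ and with $k=\lfloor\log_2n\rfloor$ respectively, using (A.16).

For the lower bounds, let $k_*=\lfloor\frac{4}{3+2\beta}\log_2n\rfloor$ in (i) and $k_*=\lfloor\log_2n\rfloor$ in (ii). Put $\varepsilon=\rho^{k_*}/C$ and
$$P(a|x)=\frac12\Big(1+a\sum_{q=2}^{k_*+1}\varepsilon_qx_{-q}\Big),\qquad \varepsilon_q\in\{-\varepsilon,\varepsilon\},$$
where $x_{-q}$ is the letter at lag $q$. The signs are chosen below. For large $C$, this law belongs to $\mathcal P$. It has $\theta=0$, $\sigma^2\to1$ and $\bar\nu(k)\le\Lambda\varepsilon$. Words of length at most $\Lambda$ have density $1+O(\Lambda\varepsilon)$ with respect to fair coin tossing. In particular, $\ell_k\sim\max\{1,2^k/n\}$, and $H$ can be chosen independently of the signs.

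*Step 1: the bias is almost linear in the signs.* Fix $k\le k_*$. Let $\Delta_u^{(q)}$ be defined like $\Delta_u$, with $\log\mu(\pi,x)$ replaced by $\sum_ix_ix_{\pi^{-q}(i)}$. It vanishes for $q\le k$ by Lemma A.2(a), and $|\Delta_u^{(q)}|\le\Lambda1_{[u\text{ jump}]}$. Expanding the logarithm gives
$$\Delta_u=\sum_{q>k}\varepsilon_q\Delta_u^{(q)}+O(\Lambda\varepsilon^2)1_{[u\text{ jump}]}.$$
Let $\kappa_{kq}$ be the quantity (A.13) for $\Delta_u^{(q)}$, computed under fair coin tossing. It does not depend on the signs. We claim that the same quantity under $P$ differs from $\kappa_{kq}$ by $O(\Lambda\varepsilon/\ell)$.

The $\Lambda$ relevant letters near $y_u$ are independent of $\mathcal O$. By the density bound and (A.12), making them uniform costs $O(\Lambda\varepsilon/\ell)$. Next couple the outer letters with coin tossing, letter by letter. The set $I$ of sites within $2b$ of a discrepancy has expected size at most $\Lambda\varepsilon n$. In either system, a given site $i\in O$ is chosen as $j_v$ with probability $2^{-k}/(1+N_O(W_i))\le\Lambda/(n\ell)$.

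As in (A.5), the choices $j_u,\ldots,j_{u+B}$ in the two systems can therefore be coupled to agree and to avoid $I$, except with probability $\Lambda\varepsilon/\ell$. This proves the claim. By Proposition A.3,
$$\mathbb E[\hat\sigma_k^2]-\sigma^2=\sum_{q=k+1}^{k_*+1}\varepsilon_q\kappa_{kq}+O(\Lambda\varepsilon^2/\ell_k+\Lambda/M_k).\tag{A.17}$$

*Step 2: the first coefficient.* Work under coin tossing, with $y_0$ fixed far from the seam. Write $y=y_u$, $j=j_u$, $X_i^-=X_{i-k}$ and $X_i^+=X_{i+1}$. The event that $j=j_v$ for some $u<v\le u+B$ has probability at most $\Lambda/n$, by the estimates in Step 3 of Proposition A.2. Outside this event,
$$\Delta_u^{(k+1)}=-(X_y^--X_j^-)(X_y^+-X_j^+).$$
The letters $X_y^\pm$ are independent of $(W_y,j,\mathcal O)$. Hence the term $-X_y^-X_y^+1_{[u\text{ jump}]}$ contributes $-2\,\mathbb P[u\text{ jump}]$ to (A.13).

Every other contribution is zero or of the form
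$$\pm2^{-k}\sum_{i\in O}\mathbb E\big[\omega(W_i)Z_i/(1+N_O(W_i))\big],$$
where $|\omega|\le1$ and $Z_i\in\{X_i^-,X_i^+,X_i^-X_i^+\}$. Delete from $N_O(W_i)$ the occurrences at distances $1,\ldots,k$ from $i$. Then $Z_i$ is independent of the rest, and the expectation vanishes. Each deleted occurrence has probability $2^{-k}$. By Lemma A.1(b), the deletion costs at most $\Lambda n4^{-k}/(1+n2^{-k})^2\le\Lambda/n$.

The set $O$ contains at least $n/\Lambda$ independent words, so $\mathbb P[u\text{ jump}]\ge\frac12\mathbb P[N_O(W_y)>0]\ge1/(\Lambda\ell_k)$. Thus $|\kappa_{k,k+1}|\ge1/(\Lambda\ell_k)$.

*Step 3: choosing the signs.* For $k=k_*,k_*-1,\ldots,1$ in turn, choose $\varepsilon_{k+1}$ so that the first term of the sum in (A.17) has the same sign as the sum of the others. That sum is then at least $\varepsilon/(\Lambda\ell_k)$ in modulus. It dominates the remainder by a power of $n$, so
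$$r_k(P)\ge\varepsilon/(\Lambda\ell_{k_*})\qquad\text{for all }k\le k_* .$$
In (ii), this is $n^{-\beta}/\Lambda$. In (i), $\ell_{k_*}\asymp n^{(1-2\beta)/(3+2\beta)}$ and $\varepsilon\asymp n^{-4\beta/(3+2\beta)}$, so it is $n^{-\gamma}/\Lambda$. For admissible $k>k_*$ in (i), Theorem 3.1(ii) gives $r_k(P)\ge(\ell_{k_*}/n)^{1/2}/\Lambda\ge n^{-\gamma}/\Lambda$.

*(iii)* Let $q=\lceil3\log_2n\rceil$, $\varepsilon=\rho^q/C$ and $P_n(a|x)=(1+\varepsilon ax_{-q})/2$. Then $P_n\in\mathcal P$. The process consists of $q$ interleaved independent symmetric two-state chains. It is reversible and has nonnegative autocovariances, so $n\operatorname{Var}(\hat\theta_n)\ge1+\varepsilon$.

The context algorithm starts from the words occurring at least twice. It prunes a terminal word $uw$, with oldest letter $u$, if
$$\sum_aN(uwa)\log\frac{N(uwa)/N(uw)}{N(wa)/N(w)}<K_n,\tag{A.18}$$
where the counts are now non-circular. We show that, with probability tending to one, it prunes everything.

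With probability tending to one, no word of length $q'=\lceil2.1\log_2n\rceil$ is repeated. For a word $w$ of length at most $q'$, consider the $n_w$ times $t\le n$ which are immediately preceded by $w$ in the sample. Let $a_w$ and $a_w'$ be the sums of $X_t$ and $X_{t-q}$ over these times.

Then $a_w-\varepsilon a_w'$ is a sum of predictably selected martingale differences, each with conditional range 2. Since $q'<q$, the same holds for $a_w'-\varepsilon a_w$ in reversed time. Apply Hoeffding's maximal inequality on the ranges $1.05^r\le n_w<1.05^{r+1}$. Both sums are at most $(4.5\,n_w\log n)^{1/2}$ in modulus for all $w$, except with probability $O(n^{2.1-4.5/2.1}\log n)=o(1)$. Hence $a_w^2\le4.6\,n_w\log n$.

Split the times preceded by $w$ into those preceded by $uw$ and the rest. The second group differs by at most one time from that of the word $(-u)w$. In each nonempty group, the size times the squared mean of $X_t$ is thus at most $5\log n$.

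A law on $\{-1,1\}$ with mean $v$ has Kullback–Leibler divergence at most $v^2\log2$ from the fair coin. Also, the pooled frequencies minimize the weighted sum of the divergences from the two groups. End effects add at most 1. So the left side of (A.18) is at most $10\log2\cdot\log n+1<K_n$.

The fitted model is therefore i.i.d., and $\hat\sigma^2_{\rm VLMC}=1-\hat\theta_n^2\le1$. As $\varepsilon\ge n^{-3\beta}/C$, the proof is complete. □

**Proof of Corollary 3.1.**

By (A.1), $Z_k=\sum_{w\in\mathcal X^k}P(w)^2$ is multiplicative in $k$ up to constants, so $Z_k\asymp e^{-hk}$. Since $n^2Z_k\le M_k^2+M_k$, the first assertion follows from Theorem 3.1.

For the second, (A.1) shows that every rotation of the sample has a law within a constant factor of $P$. The expected number of pairs of sites with equal words is thus $O(n^2Z_k+nkZ_k^{1/2})$. This tends to zero at the smallest $k$ in the stated range. If no word of that length is repeated, no longer word is. The resample is then a rotation of the data, and $\hat\sigma_k^2=O(1/n)$. □
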